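# Kernel Logistic Regression Saturates at Smoothness Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods attain the minimax rate for square-loss regression on Hölder classes of every order. We ask whether kernel logistic regression does the same for the cross entropy when the class probability is $\beta$-Hölder on $[0,1]^d$ and may approach zero or one. The minimax exponent for this problem is $\beta/(\beta+d)$, and deep networks attain it. We prove that the best exponent available to kernel logistic regression is exactly $s/(s+d)$, where $s=\min\{\beta,2\}$. The method therefore attains the minimax exponent if and only if $\beta\le2$. The lower bound holds for every kernel, and the class probability in it is a single sinusoid. The bound persists under an oracle choice of the regularization parameter and, separately, under clipping of the predicted probabilities. We also prove a depth separation. For one quartic class probability and uniform inputs, score functions with one hidden layer, arbitrary continuous activations and logarithmically bounded output need about $\varepsilon^{-(d-1)/3}$ neurons to reach excess risk $\varepsilon$. With two hidden ReLU layers, $O(\varepsilon^{-1/2})$ neurons suffice.

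**Keywords and phrases:** kernel logistic regression; cross entropy; saturation; minimax rates; depth separation

## 1 Introduction

We consider the estimation of class probabilities in binary classification. Let $P$ be a distribution on $[0,1]^d\times\{0,1\}$ with input marginal $P_X$ and class probability $\eta(x)=P(Y=1\mid X=x)$. A score function $f$ predicts the probability $\sigma(f(x))$, where $\sigma(t)=1/(1+e^{-t})$. It is trained on an i.i.d. sample $\{(X_i,Y_i)\}_{i=1}^n$ with the logistic loss $\ell(y,t)=\log(1+e^t)-yt$. Its excess risk is
$$\mathcal E_P(f)=\int \mathrm{kl}\big(\eta,\sigma(f)\big)\,dP_X,\qquad \mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$

Let $\mathcal P^{\beta,r}$ be the set of all $P$ whose class probability lies in the Hölder ball of order $\beta$ and radius $r$. The marginal is unrestricted, and $\eta$ need not stay away from $0$ and $1$. Zhang, Shi and Zhou [21, Corollary 2.1 and Theorem 2.2] proved that, for all $\beta,r>0$ and large $n$,
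$$c\,n^{-\frac{\beta}{\beta+d}}\le\inf_{\hat f}\sup_{P\in\mathcal P^{\beta,r}}\mathbb E\,\mathcal E_P(\hat f)\le C\Big(\frac{(\log n)^5}{n}\Big)^{\frac{\beta}{\beta+d}}.\tag{1.1}$$
The upper bound is attained by empirical risk minimization over deep ReLU networks.

It is natural to expect kernel logistic regression (KLR) to attain this rate as well. For the square loss, Hölder classes are the standard setting in which series and penalized estimators are optimal [7]. For the cross entropy, a truncated form of KLR is nearly optimal when $\beta\le1$ [19]. The analyses we know for higher smoothness place their assumptions on $\operatorname{logit}\eta=\log\frac{\eta}{1-\eta}$, which is singular wherever $\eta$ vanishes. To our knowledge, it was not known whether any kernel makes KLR optimal on $\mathcal P^{\beta,r}$ for $\beta>1$.

We answer this question for every $\beta$ and $d$. Our contributions are as follows.

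- For $\beta\le2$, a suitable kernel attains the lower bound in (1.1) up to a power of $\log\log n$ (Theorem 2.1).
- For $\beta>2$, no kernel gives a rate faster than $n^{-2/(2+d)}$.
  - This remains true, up to logarithms, if an oracle chooses the regularization parameter and one of polylogarithmically many kernels (Theorem 2.3).
  - For a deterministic regularization parameter, it remains true after clipping, and even in squared Hellinger distance (Theorem 2.4).
- With uniform inputs and bounded scores, the curse of dimensionality affects every method whose features do not depend on the labels (Theorem 2.5). It also affects networks with one hidden layer, for a polynomial $\eta$ that two hidden layers approximate efficiently (Theorems 2.2 and 2.6).

Section 2 states the results, Section 3 compares them with earlier work, and Section 4 concludes. Appendices A and B contain auxiliary estimates, and Appendix C contains the proofs of the theorems.

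### 1.1 Conventions and Notations

Positive constants $c,C,c_0,c_1,\dots$ and the threshold $n_0$ depend only on $(d,\beta,r)$. Unnumbered constants may change from line to line. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. With $k=\lceil\beta\rceil-1$, the Hölder norm is the largest sup norm of a derivative of order at most $k$, plus the largest $(\beta-k)$-Hölder seminorm of a derivative of order $k$.

The binary entropy and the Hellinger distance are given by
$$H(a)=-a\log a-(1-a)\log(1-a),\qquad \mathrm{hel}^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2.$$
For $0\le\delta\le1/2$, the point of $[\delta,1-\delta]$ closest to $a$ is denoted by $[a]_\delta$.

### 1.2 Spaces of Score Functions

A *penalized model* is a pair $(\mathcal H,Q)$, where $\mathcal H$ is a linear space of measurable functions on $[0,1]^d$ and $Q$ is a positive semidefinite quadratic form on $\mathcal H$. Its estimators are the solutions of
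$$\min_{f\in\mathcal H}\ \sum_{i=1}^n\ell(Y_i,f(X_i))+\frac\lambda2Q(f),\qquad\lambda\ge0.\tag{1.2}$$
KLR is the case where $Q$ is the squared norm of a reproducing kernel Hilbert space. The definition also covers unpenalized intercepts, smoothing splines, and maximum likelihood over a linear sieve. Models may depend on $n$.

Let $\mathcal R(N,F)$ be the set of functions $f(x)=\sum_{i=1}^N\varphi_i(\omega_i\cdot x)$ with continuous $\varphi_i$ and $|f|\le F$ on $[0,1]^d$. It contains every network with one hidden layer of width $N$, continuous activations, and output bounded by $F$. The weights are unrestricted.

Our hard instances use the class probabilities
$$\eta_{\rho,\theta}(x)=\kappa\big(1+\rho^2-2\rho\cos(\omega\cdot x+b)\big),\qquad \eta_*(x)=4\kappa\big(2|2x-\mathbf 1|^2-1\big)^2,\tag{1.3}$$
where $\rho\in[0,1]$ and $\theta=(\omega,b)\in\Theta=[\pi,3\pi]^d\times[0,2\pi]$. We fix $\kappa=\kappa(d,\beta,r)\in(0,1/8]$ so small that all these functions belong to the Hölder ball and take values in $[0,1/2]$.

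## 2 Main Results

### 2.1 Main Upper Bounds

**Theorem 2.1.** *Let $s=\min\{\beta,2\}$ and $n\ge16$. There is a kernel such that KLR with $\lambda=1/\log n$ satisfies*
$$\sup_{P\in\mathcal P^{\beta,r}}\mathbb E\,\mathcal E_P(\hat f)\le C\Big(\frac{\log\log n}{n}\Big)^{\frac s{s+d}}.$$

The kernel is the indicator that two points lie in the same cell of a fixed partition, so the estimator is a regularized histogram. The lower bounds below show that no other kernel improves its worst-case exponent.

The second upper bound concerns the quartic polynomial $\eta_*$. As in [10, 21], its proof composes an inner network with an approximation of a truncated logit.

**Theorem 2.2.** *For $0<\varepsilon\le1/4$, there is a ReLU network $f$ with two hidden layers and at most $C\varepsilon^{-1/2}$ neurons such that $|f|\le\log(1/\varepsilon)$ and $\mathrm{kl}(\eta_*,\sigma(f))\le C\varepsilon$ everywhere on $[0,1]^d$.*

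Both theorems are proved in Appendix C.1.

### 2.2 Main Lower Bounds

**Theorem 2.3.** *Let $n\ge n_0$ and $1\le J\le n^{1/(10d+20)}$, and let $J$ penalized models be given. There is a $P\in\mathcal P^{\beta,r}$, with class probability of the form $\eta_{\rho,\theta}$, for which the following holds with probability at least $3/4$. Every solution $\hat f$ of (1.2), for any of the $J$ models and any $\lambda\ge0$, satisfies*
$$\mathcal E_P(\hat f)\ge c\,J^{-5}\,n^{-\frac2{2+d}}.$$

A single event covers all the regularization paths. The bound therefore applies to cross-validation over $\lambda$ and over a dyadic grid of $O(\log n)$ bandwidths. It also applies to a selection rule that knows $P$.

The proof works on a grid of spacing $1/m$. The logits of the sinusoids have narrow troughs, and representing all positions and directions of these troughs takes of order $m^d$ dimensions. If the penalty suppresses most of these dimensions, a least favorable marginal exposes a bias of order $m^{-2}$. Otherwise the estimator fits the label noise and pays a risk of order $m^d/n$. The two costs balance when $m$ is of order $n^{1/(d+2)}$.

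The cross entropy is unbounded, so one might suspect that the failure comes from a few overconfident predictions. The next theorem excludes this explanation.

**Theorem 2.4.** *Let $r\ge1/2$ and $n\ge n_0$. Fix a penalized model and a $\lambda$ for which (1.2) has a solution $\hat f$ for every sample, and fix $\delta\in[0,1/2]$. Then*
$$\sup_{P\in\mathcal P^{\beta,r}}\mathbb E\int\mathrm{hel}^2\big(\eta,[\sigma(\hat f)]_\delta\big)\,dP_X\ge c\,n^{-\frac2{2+d}}.$$

The existence condition always holds for KLR with $\lambda>0$. Since $\mathrm{hel}^2\le\mathrm{kl}$, Theorems 2.1 and 2.4 and the lower bound in (1.1) give the following.

**Corollary 2.1.** *Let $r\ge1/2$, $s=\min\{\beta,2\}$ and $n\ge n_0$. With the infimum taken over all kernels, all $\lambda>0$ and all $\delta\in[0,1/2]$,*
$$c\,n^{-\frac s{s+d}}\le\inf\sup_{P\in\mathcal P^{\beta,r}}\mathbb E\int\mathrm{kl}\big(\eta,[\sigma(\hat f)]_\delta\big)\,dP_X\le C\Big(\frac{\log\log n}n\Big)^{\frac s{s+d}}.$$
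*In particular, for every $\beta>2$ and $d\ge1$, the worst-case rate of KLR is polynomially slower than that of deep networks in (1.1).*

The marginals in Theorems 2.3 and 2.4 are discrete and depend on the models. For uniform inputs we obtain a smaller lower bound, which applies to any training algorithm.

**Theorem 2.5.** *Suppose that $|\hat f|\le F$ and that $\hat f$ lies in a linear space of dimension at most $N$. The space may depend on the inputs and on independent randomness, but not on the labels. Then there is a $P\in\mathcal P^{\beta,r}$ with uniform marginal and class probability of the form $\eta_{\rho,\theta}$ such that*
$$\mathbb E\,\mathcal E_P(\hat f)\ge \frac{c\,N^{-3/d}}{F+\log(eN)}.$$

With $N=n$, this covers all bounded kernel expansions over the sample, including those produced by early-stopped gradient descent. Our last result shows that learning the directions and activations of one hidden layer does not remove the difficulty.

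**Theorem 2.6.** *Let $d\ge2$ and $\Lambda=F+\log(eN)$. If $P$ has class probability $\eta_*$ and uniform marginal, then*
$$\inf_{f\in\mathcal R(N,F)}\mathcal E_P(f)\ge c\,\Lambda^{-5}N^{-\frac3{d-1}}.$$
*For a suitable absolutely continuous marginal, depending on $N$ and $F$, the bound improves to $c\,\Lambda^{-3}N^{-2/(d-1)}$.*

When $F$ is polylogarithmic in $1/\varepsilon$, excess risk $\varepsilon$ under uniform inputs thus requires $\varepsilon^{-(d-1)/3}$ neurons, up to logarithms. Together with Theorem 2.2, this separates one hidden layer from two for every $d\ge3$. The second bound shows that no estimator with values in $\mathcal R(n,C\log n)$ attains the exponent in (1.1) when $\beta(d-3)>2d$.

## 3 Discussions on Related Work

The closest positive result is due to Wen, Betken and Hang [19]. They analyze Gaussian KLR with a truncation inside the loss, for Hölder exponents at most one and under the small value condition of Bos and Schmidt-Hieber [3]. Their rates are optimal up to an arbitrarily small power of $n$. On $\mathcal P^{\beta,r}$, Theorem 2.1 reaches $\beta=2$ with a different kernel, needs no truncation, and loses only a power of $\log\log n$. Our sharp lower bounds concern the convex program (1.2). They do not cover the nonconvex objective of [19].

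Fast rates for penalized logistic regression are known under source conditions on the logit [14]. Rates for exponential series density estimators are known under smoothness of the log-density [2]. Our results show that such conditions cannot be replaced by smoothness of the probability itself. The optimality results for kernel classifiers in [12] use kernel regression and concern misclassification error.

The saturation studied here differs from that of kernel ridge regression [13], which is measured relative to a given kernel and can be postponed by choosing a smoother one. Ours holds for all kernels. The threshold two is familiar from the regularity of square roots of nonnegative functions [6, 17], which we use in Theorem 2.1.

The statistical separations between deep networks and kernels in [8, 18] use piecewise smooth or spatially inhomogeneous targets. Their lower bounds apply to estimators that are linear in the labels. KLR is not linear in the labels, and our targets are analytic with uniformly bounded derivatives of each order. Lemma B.1 is a dimension argument in the tradition of [1, 9]. The additional steps that produce the sharp statistical rate are the least favorable marginal and the analysis of the entire regularization path.

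Radial functions are a standard source of depth separations [4, 5]. The comparison between ridge and polynomial approximation of radial functions, used in Lemma B.4, is due to Oskolkov [15] in the plane and to Konovalov, Leviatan and Maiorov [11] in general. We include its proof. In Theorem 2.6 the hard function is created by the logistic link, since the polynomial $\eta_*$ is itself a finite sum of ridge functions. For the square loss, shallow ReLU networks are nearly minimax on Hölder classes with $\beta<(d+3)/2$ [20].

## 4 Conclusion

We determined the best worst-case exponent of kernel logistic regression on every Hölder class of class probabilities. It is $s/(s+d)$ with $s=\min\{\beta,2\}$, so deep networks are polynomially better as soon as $\beta>2$. The cause is the logarithmic singularity of the logit along the unknown zero set of $\eta$. The same singularity separates one hidden layer from two. We have not determined the exact rate of KLR for uniform inputs, or whether the output bound in Theorem 2.6 can be removed.

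## Appendix A: Elementary Properties of the Logistic Loss

**Lemma A.1.** *Let $a,b\in[0,1]$ and $t\in\mathbb R$.*

(a) *$|a-b|^2\le\mathrm{hel}^2(a,b)\le\mathrm{kl}(a,b)$ and $|H(a)-H(b)|\le C\,\mathrm{hel}(a,b)$. The metric $\mathrm{hel}(a,b)$ increases as $b$ moves away from $a$.*

(b) *If $b\in[\delta,1-\delta]$ with $\delta>0$, then*
$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le\mathrm{hel}^2(a,b)\big(2+\delta^{-1/2}\mathrm{hel}(a,b)\big)^2.$$

(c) *Let $0<a<1$, $v=a(1-a)$, $\Delta=t-\operatorname{logit}a$ and $\epsilon=\mathrm{kl}(a,\sigma(t))$. Then*
$$\epsilon\ge\frac{v\Delta^2}{2+|\Delta|},\qquad|\Delta|\le\sqrt{2\epsilon/v}+\epsilon/v.$$

(d) *$(a-\sigma(t))\,t=H(\sigma(t))-H(a)-\mathrm{kl}(a,\sigma(t))$.*

*Proof.* The comparisons between total variation, Hellinger, Kullback–Leibler and $\chi^2$ divergences are standard. Write $a=\sin^2\phi$ and $b=\sin^2\phi'$ with angles in $[0,\pi/2]$. Then $\mathrm{hel}(a,b)=2\sin(|\phi-\phi'|/2)$. The derivative of $H(\sin^2\phi)$ is $\sin(2\phi)\log\cot^2\phi$, which is bounded. This proves (a).

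For (b), apply $(p-q)^2/q\le(\sqrt p-\sqrt q)^2(2+|\sqrt p-\sqrt q|/\sqrt q)^2$ to both labels.

For (c), the map $t\mapsto\mathrm{kl}(a,\sigma(t))$ and its derivative vanish at $\operatorname{logit}a$. Its second derivative is $\sigma'(t)\ge ve^{-|\Delta|}$. Hence $\epsilon\ge v(e^{-|\Delta|}-1+|\Delta|)\ge v\Delta^2/(2+|\Delta|)$. Solving for $|\Delta|$ gives the second bound.

Part (d) follows from $\ell(a,t)=H(a)+\mathrm{kl}(a,\sigma(t))$ and $\ell(\sigma(t),t)=H(\sigma(t))$. ∎

## Appendix B: Approximation Theory of Singular Logits

Put
$$p_\rho(t)=\kappa(1+\rho^2-2\rho\cos t)=\kappa\big((1-\rho)^2+4\rho\sin^2(t/2)\big).$$
The function $1-p_\rho$ is a positive multiple of $1+\tau^2+2\tau\cos t$, where $\tau\in[0,1)$ solves
$$\frac{\tau}{1+\tau^2}=\frac{\kappa\rho}{1-\kappa(1+\rho^2)}\le\frac16.$$
In particular $\tau\le1/3$. The power series of the logarithm gives, in $L^2(-\pi,\pi)$,
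$$\operatorname{logit}p_\rho(t)=\gamma_0-2\sum_{k\ge1}\gamma_k\cos kt,\qquad\gamma_k=\frac{\rho^k-(-\tau)^k}{k}.\tag{B.1}$$

For $m\ge4$, let $\mathcal G=\{0,\frac1m,\dots,\frac{m-1}m\}^d$ and $M=m^d$. Write $\eta_\theta=\eta_{1-1/m,\theta}$ and $g_\theta=\operatorname{logit}\eta_\theta$. Functions restricted to $\mathcal G$ are regarded as vectors in $\mathbb R^{\mathcal G}$.

**Lemma B.1.** *Let $\theta$ be uniform on $\Theta$, and let $V\subset\mathbb R^{\mathcal G}$ be a subspace of dimension at most $M/2$. Then $\mathbb E\operatorname{dist}(g_\theta,V)^2\ge c_0M/m$. The same holds on every translate of $\mathcal G$.*

*Proof.* For $m\le k\le2m$ we have $\gamma_k\ge(\frac1{16}-\frac1{81})\frac1{2m}\ge\frac1{40m}$. Parseval's identity in $b$ gives, for every $v\in\mathbb R^{\mathcal G}$,
$$\mathbb E\langle v,g_\theta\rangle^2\ge\sum_{k=m}^{2m}\gamma_k^2\,\mathbb E\Big|\sum_{x\in\mathcal G}v_xe^{ik\omega\cdot x}\Big|^2.$$
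As a function of $k\omega/m$, the squared modulus has mean $|v|^2$ on every cube of side $2\pi$. The vector $k\omega/m$ is uniform on a cube whose side lies in $[2\pi,4\pi]$. Each expectation on the right is therefore at least $2^{-d}|v|^2$, and $\mathbb E\langle v,g_\theta\rangle^2\ge c|v|^2/m$. Now sum over an orthonormal basis of $V^\perp$. Translating the grid only shifts $b$ modulo $2\pi$. ∎

**Lemma B.2.** *Let $\theta\in\Theta$, $0\le\rho\le1-1/m$ and $h(x)=|\sin((\omega\cdot x+b)/2)|$. Then $\eta_{\rho,\theta}\ge\kappa\max\{m^{-2},h^2/4\}$. Moreover, for $t\ge0$,*
$$\#\{x\in\mathcal G:h(x)\le t\}\le M(6t+3/m),\qquad\sum_{x\in\mathcal G}\frac1{\eta_{\rho,\theta}(x)}\le CMm.$$

*Proof.* The first claim follows from the formula for $p_\rho$, treating $\rho\ge1/2$ and $\rho<1/2$ separately.

For the count, we may assume $t\le1$. If $h(x)\le t$, then $\omega\cdot x+b$ is within $\pi t$ of $2\pi\mathbb Z$. Along a grid line parallel to the first axis, this phase has step at least $\pi/m$ and range at most $3\pi$. The line therefore contains at most $3(2tm+1)$ such points.

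For the sum, the points with $h\le1/m$ contribute at most $CMm$. Those with $2^j/m<h\le2^{j+1}/m$ contribute at most $CMm2^{-j}$, which is summable over $j\ge0$. ∎

**Lemma B.3.** *There is a $c_1>0$ with the following property. For every subspace $V\subset\mathbb R^{\mathcal G}$ of dimension at most $M/2$, there is a $\theta\in\Theta$ such that*
$$\max_{x\in\mathcal G}\mathrm{kl}(\eta_\theta(x),\sigma(u_x))\ge c_1m^{-2}\quad\text{for all }u\in\mathcal C(V):=\{u:\operatorname{dist}(u,V)^2\le c_1M/m\}.$$

*Proof.* By Lemma B.1, choose $\theta$ with $\operatorname{dist}(g_\theta,V)^2\ge c_0M/m$. Take $c_1\le\min\{c_0/4,\kappa/2\}$. Then $|u-g_\theta|^2\ge c_0M/(4m)$ on $\mathcal C(V)$.

Suppose the maximum is less than $c_1m^{-2}$ for some $u\in\mathcal C(V)$. Since $\kappa m^{-2}\le\eta_\theta\le1/2$, Lemma A.1(c) gives $|u_x-g_\theta(x)|^2\le12c_1m^{-2}/\eta_\theta(x)$. Lemma B.2 then gives $|u-g_\theta|^2\le Cc_1M/m$. This is a contradiction for small $c_1$. ∎

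For the last lemma, use the coordinate $z=2x-\mathbf 1$. Let $\mathbb B=\{|z|\le1\}$ and $g_*=\operatorname{logit}\eta_*$.

**Lemma B.4.** *Let $d\ge2$. Every sum $f$ of $N$ continuous ridge functions satisfies $\|f-g_*\|^2_{L^2(\mathbb B)}\ge c_2N^{-1/(d-1)}$.*

*Proof.* **Step 1: polynomials.** We show that $\|R-g_*\|^2_{L^2(\mathbb B)}\ge c/D$ for every polynomial $R$ of degree at most $D$, where $D\ge1$. By averaging over the orthogonal group, we may assume that $R$ is radial.

Substitute $2|z|^2-1=\sin(t/2)$ with $t\in[-\pi,\pi]$. Then $g_*=\operatorname{logit}p_1(t)$, and $R$ is a polynomial of degree at most $D/2$ in $\sin(t/2)$. The image of Lebesgue measure has density proportional to
$$(1+\sin(t/2))^{d/2-1}\cos(t/2)\ge c\cos^{d-1}(t/2).$$

Consider the test function
$$\psi(t)=\cos^{2d}(t/2)\sum_{k=D+d}^{2D+d-1}\cos kt.$$
Its cosine coefficients are nonnegative, sum to $D$, and are supported in $[D,2D+2d]$. It is orthogonal to $R$ in $L^2(-\pi,\pi)$, because $\psi$ is even and the even part of $R$ is a trigonometric polynomial of degree at most $D/4$. For $\rho=1$, (B.1) has $\gamma_k\ge1/(2k)$, so $|\int\psi\,(g_*-R)\,dt|\ge c$. Also $\int\psi^2/\cos^{d-1}(t/2)\,dt\le\pi D$. The claim follows by Cauchy–Schwarz.

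**Step 2: ridge functions.** Let $\mathcal V_k$ consist of the polynomials of degree at most $k$ that are orthogonal in $L^2(\mathbb B)$ to all polynomials of lower degree. Let $\mathcal S_k$ be the space of homogeneous polynomials of degree $k$ on the unit sphere, with normalized surface measure. Let $U_k$ be the Gegenbauer polynomial of index $d/2$. We use the following classical facts, in which $\omega,\omega'$ are unit vectors [16].

- The functions $U_k(\omega\cdot z)$ span $\mathcal V_k$. The projection of $\varphi(\omega\cdot z)$ onto $\mathcal V_k$ is a multiple of $U_k(\omega\cdot z)$.
- The inner product of $U_k(\omega\cdot z)$ and $U_k(\omega'\cdot z)$ is a positive constant, depending only on $k$ and $d$, times the reproducing kernel of $\mathcal S_k$ at $(\omega,\omega')$.

There is therefore an isometry $\mathcal V_k\to\mathcal S_k$ that commutes with orthogonal transformations and maps $U_k(\omega\cdot z)$ to a multiple of the kernel section at $\omega$. The image of the $k$-th component of $g_*$ is constant, and is zero for odd $k$. The image of the $k$-th component of $f$ lies in the span of the sections at its directions $\omega_1,\dots,\omega_N$.

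Take $D=\lceil CN^{1/(d-1)}\rceil$ so that $d_k:=\dim\mathcal S_{k/2}\ge2N$ for all even $k>D$. For such $k$, let $q$ be a standard Gaussian element of the subspace of $\mathcal S_{k/2}$ that vanishes at all $\omega_i$. This subspace has dimension at least $d_k/2$, and $q(\omega)$ has variance at most $d_k$. Hence
$$\mathbb E\Big(\int q^2\Big)^2\ge d_k^2/4,\qquad\mathbb E\int q^4\le3d_k^2.$$
Some nonzero $q$ thus satisfies $(\int q^2)^2\ge\frac1{12}\int q^4$. The function $q^2\in\mathcal S_k$ is orthogonal to the $N$ sections. So the squared distance from the constant $1$ to their span is at least $1/12$.

Summing over $k>D$, we find that $\|f-g_*\|^2$ is at least $1/12$ of the squared distance from $g_*$ to the polynomials of degree at most $D$. Step 1 completes the proof. ∎

## Appendix C: Proofs of the Main Results

### C.1 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Let $T(t)=(\sin^2(\pi t_i/2))_{i\le d}$. Partition $[0,1]^d$ into the images under $T$ of its $m^d$ congruent subcubes. Let the kernel equal $1$ for two points in the same cell and $0$ otherwise.

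**Approximation.** Let $G$ be $\eta\circ T$ or $1-\eta\circ T$. It is nonnegative on all of $\mathbb R^d$ and has bounded $s$-Hölder norm. We claim that
$$|\sqrt{G(t+z)}-\sqrt{G(t)}|\le C|z|^{s/2}.$$
This is immediate if $s\le1$, or if both values of $G$ are at most $|z|^s$. Otherwise we may assume $s>1$ and, by symmetry, $G(t)>|z|^s$. Nonnegativity of $G$ at distance $G(t)^{1/s}$ from $t$, in the direction of steepest descent, gives Glaeser's inequality $|\nabla G(t)|\le CG(t)^{1-1/s}$. Since $s\le2$,
$$\frac{|G(t+z)-G(t)|}{\sqrt{G(t)}}\le C\big(G(t)^{1/2-1/s}|z|+G(t)^{-1/2}|z|^s\big)\le C|z|^{s/2},$$
which proves the claim.

Thus $\mathrm{hel}(\eta(x),\eta(x'))\le Cm^{-s/2}$ within each cell. By Lemma A.1(b), the constant $b=[\eta(x')]_\delta$ with $\delta=m^{-s}/2$ satisfies $\mathrm{kl}(\eta,b)\le Cm^{-s}$ on the cell. Let $\bar\eta$ be the conditional mean of $\eta$ on a cell of positive mass. For every constant $p$, the conditional mean of $\mathrm{kl}(\eta,p)$ equals that of $\mathrm{kl}(\eta,\bar\eta)$ plus $\mathrm{kl}(\bar\eta,p)$. It is therefore at most $Cm^{-s}+\mathrm{kl}(\bar\eta,p)$.

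**Estimation.** Suppose the cell contains $N$ observations, $S$ of them with label $1$. The fitted score $u$ and probability $\hat p=\sigma(u)$ satisfy $N\hat p+\lambda u=S$. With $\tilde p=(S+1)/(N+2)$, we claim that
$$\log(\tilde p/\hat p)\le\frac{12\log\log n}{S+1}.\tag{C.1}$$
There are three cases.

- If $S=0$, then either $u\ge-1$ and $\hat p\ge1/4$, or $N\hat p\ge\lambda$. So $\tilde p/\hat p\le\max\{2,\log n\}$.
- If $S\ge1$ and $u\le0$, then $\hat p\ge S/N$. So $\tilde p/\hat p\le1+1/S$.
- If $u>0$, then $\lambda u\le ne^{-u}$, which gives $\lambda u\le2$. Hence $\hat p\ge\max\{1/2,(S-2)/N\}$ and $\log(\tilde p/\hat p)\le6/N$.

Conditionally on $N$, we have $\bar\eta\,\mathbb E(S+1)^{-1}\le(N+1)^{-1}$. Jensen's inequality and (C.1) give
$$\mathbb E\,\bar\eta\log(\bar\eta/\hat p)\le\log\frac{N+2}{N+1}+\frac{12\log\log n}{N+1}.$$
The same bound holds for the other label. Finally, $P_X(\text{cell})\,\mathbb E(N+1)^{-1}\le1/n$. Summing over the cells yields
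$$\mathbb E\,\mathcal E_P(\hat f)\le Cm^{-s}+Cm^d\,\frac{\log\log n}{n}.$$
Take $m=\lceil(n/\log\log n)^{1/(s+d)}\rceil$. ∎

*Proof of Theorem 2.2.* The first hidden layer interpolates each $z_i^2$ piecewise linearly with mesh at most $\sqrt\varepsilon$. Summing the interpolants gives $\tilde y\in[0,d]$ within $C\varepsilon$ of $|z|^2$.

Let $p(y)=\max\{4\kappa(2y-1)^2,\varepsilon\}$, which is Lipschitz on $[0,d]$ for the metric $\mathrm{hel}$. The second hidden layer computes $f=\varphi(\tilde y)$, where $\varphi$ interpolates $\operatorname{logit}p$ with mesh at most $\sqrt\varepsilon$. Then $\sigma(f)$ lies between the values of $p$ at the two nodes adjacent to $\tilde y$. Hence $\sigma(f)\in[\varepsilon,1/2]$ and $\mathrm{hel}(\eta_*,\sigma(f))\le C\sqrt\varepsilon$. Lemma A.1(b) finishes the proof. ∎

### C.2 Reduction to a Grid

For Theorems 2.3 and 2.4, take $m=\lfloor(\alpha n)^{1/(d+2)}\rfloor$, where $\alpha\in(0,1]$ is a small constant chosen below. Put $L=n/M$. For large $n$,
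$$c\,\alpha^{d/(d+2)}n^{-2/(2+d)}\le1/L\le\alpha m^{-2}.\tag{C.2}$$
All marginals will be supported on $\mathcal G$. Let $n_x$ be the number of observations at $x$, and let $S_x$ be the sum of their labels.

Given a penalized model, let $E\subset\mathbb R^{\mathcal G}$ be the space of restrictions of functions in $\mathcal H$. Define $q(u)=\inf\{Q(f):f|_{\mathcal G}=u\}$. This squared quotient seminorm satisfies the parallelogram law, so $q(u)=\langle u,Au\rangle$ for a positive semidefinite operator $A$ on $E$. The restriction $u$ of any solution of (1.2) minimizes
$$\Phi(u)=\sum_x\big(n_x\log(1+e^{u_x})-S_xu_x\big)+\tfrac\lambda2q(u)$$
over $E$. Consequently,
$$\sum_x\big(S_x-n_x\sigma(u_x)\big)v_x=\lambda\langle u,Av\rangle\qquad\text{for all }v\in E.\tag{C.3}$$

Let $V$ be spanned by eigenvectors for the $\min\{\dim E,\lfloor M/(2J)\rfloor\}$ smallest eigenvalues of $A$. In Theorem 2.4 we take $J=1$. If $V\ne E$, let $a$ be the next eigenvalue. Then $\|A|_V\|\le a$ and $a\operatorname{dist}(u,V)^2\le q(u)$ on $E$. Call $\lambda$ *large* if $V=E$ or $\lambda a>L$, and *small* otherwise.

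The next lemma controls the penalty through the binary entropy, which stays bounded where the logit does not. The entropy plays a similar role in the comparison function of [21].

**Lemma C.1.** *Let $\lambda$ be large. Let $w_x\ge0$ have sum $n$, and let $y_x\in[0,1]$. Suppose that $u\in E$ satisfies $\sum_xw_x(y_x-\sigma(u_x))v_x=\lambda\langle u,Av\rangle$ for all $v\in E$. Then*
$$\operatorname{dist}(u,V)^2\le CM\Big(\frac1n\sum_xw_x\,\mathrm{hel}^2(y_x,\sigma(u_x))\Big)^{1/2},$$
*with an absolute constant $C$.*

*Proof.* We may assume $V\neq E$. Taking $v=u$ and applying Lemma A.1(d) and (a) gives
$$\lambda q(u)\le\sum_xw_x\big(H(\sigma(u_x))-H(y_x)\big)\le C\sum_xw_x\,\mathrm{hel}(y_x,\sigma(u_x)).$$
Now use $\operatorname{dist}(u,V)^2\le\lambda q(u)/L$ and Cauchy–Schwarz. ∎

### C.3 Proof of Theorem 2.3

**Step 1: the distribution.** Let $\bar V$ be the sum of the spaces $V$ of the $J$ models, so that $\dim\bar V\le M/2$. Take the $\theta$ that Lemma B.3 gives for $\bar V$, and write $\eta=\eta_\theta$ and $g=g_\theta$.

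The set $\mathcal C(\bar V)$ is convex, and $\mathrm{kl}(\eta_x,\sigma(u_x))$ is convex and continuous in $u$. By the minimax theorem, there is a probability vector $\mu$ on $\mathcal G$ such that $\sum_x\mu_x\mathrm{kl}(\eta_x,\sigma(u_x))\ge c_1m^{-2}$ for all $u\in\mathcal C(\bar V)$. Set $P_X(x)=(\mu_x+1/M)/2$. Then
$$\mathcal E_P(u)\ge\frac{c_1}{2m^2}\qquad\text{for all }u\in\mathcal C(\bar V).\tag{C.4}$$

**Step 2: test directions.** Call $x\in\mathcal G$ *regular* if $\mu_x\le16J/M$ and $h(x)>1/(192J)$, with $h$ as in Lemma B.2. For large $n$ we have $m\ge96J$. By that lemma, at most $M/(8J)$ points are irregular, and $\eta_x\ge cJ^{-2}$ at every regular point.

For each model with $V\ne E$, define
$$Z=\{v\in V:\ v\text{ and }Av\text{ vanish at all irregular points, and }\langle g,Av\rangle=0\}.$$
Counting constraints gives $\dim Z\ge\lfloor M/(2J)\rfloor-M/(4J)-1\ge M/(5J)$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal G}$ onto $Z$. Put $B=A\Pi/a$, with $B=0$ if $a=0$. Then $|B\xi|\le|\Pi\xi|$ for every $\xi$. The rows and columns of $\Pi$ and $B$ at irregular points are zero. Neither matrix depends on $\lambda$ or on the sample.

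**Step 3: a good event.** Let $\xi_x=S_x-n_x\eta_x$. We claim that the following hold together with probability at least $3/4$ when $n\ge n_0$:

1. $nP_X(x)/2\le n_x\le2nP_X(x)$ for all $x$.
2. $\sum_xn_x\,\mathrm{hel}^2(S_x/n_x,\eta_x)\le10M$.
3. $|\Pi\xi|^2\ge cLM/J^3$ and $\max_x|(B\xi)_x|\le L$ for every model with $V\ne E$.

By the Chernoff bound, the first statement fails with probability at most $2Me^{-L/16}$. Condition on inputs for which it holds. The $\xi_x$ are then independent and centered, and $L/4\le n_x\le17JL$ at regular points.

By Lemma A.1(a) and (b), each summand in the second statement has mean at most $1$. That statement therefore fails with probability at most $1/10$.

At regular points, $\mathbb E\xi_x^2\ge cL/J^2$ and $\mathbb E\xi_x^4\le CJ^2L^2$. Hence
$$\mathbb E|\Pi\xi|^2\ge cLM/J^3,\qquad\operatorname{Var}|\Pi\xi|^2\le CJ^2L^2\sum_{x,y}\Pi_{xy}^2\le CJL^2M.$$
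Each coordinate of $B\xi$ is a linear combination of the variables $Y_i-\eta(X_i)$, with squared coefficients summing to at most $17JL$. By the inequalities of Chebyshev and Hoeffding, the third statement fails for some model with probability at most
$$CJ^8/M+2JMe^{-2L/(17J)}.$$
Since $J^{10}\le Cm$ and $L\ge m^2$, all failure probabilities other than $1/10$ tend to zero uniformly. This proves the claim.

**Step 4: the two regimes.** Work on the good event. Let $u$ be the restriction of any solution, for any model and any $\lambda$, and put $\mathcal E=\mathcal E_P(u)$. By (C.2), it suffices to prove $\mathcal E\ge c/(J^5L)$. We may assume $\mathcal E\le1/L$.

Suppose first that $\lambda$ is large. Statements 1 and 2 give
$$\frac1n\sum_xn_x\,\mathrm{hel}^2(S_x/n_x,\sigma(u_x))\le\frac{20}L+4\mathcal E\le\frac{24\alpha}{m^2}.$$
By (C.3) and Lemma C.1, $\operatorname{dist}(u,\bar V)^2\le C\sqrt\alpha\,M/m$ with an absolute $C$. Choose $\alpha$ so that $C\sqrt\alpha\le c_1$. Then $u\in\mathcal C(\bar V)$, and (C.4) gives $\mathcal E\ge c_1/(2m^2)\ge c/L$.

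Suppose next that $\lambda$ is small. Insert $v=\Pi\xi$ in (C.3). Since $\langle\xi,v\rangle=|v|^2$ and $\langle g,Av\rangle=0$,
$$|v|^2=\sum_xn_x(\sigma(u_x)-\eta_x)v_x+\lambda a\,\langle u-g,B\xi\rangle.$$
Only regular points contribute. Put $\epsilon_x=\mathrm{kl}(\eta_x,\sigma(u_x))$, so that $\sum_x\epsilon_x\le2M\mathcal E$. At regular points, Lemma A.1 gives
$$|\sigma(u_x)-\eta_x|\le\sqrt{\epsilon_x},\qquad|u_x-g_x|\le C(J\sqrt{\epsilon_x}+J^2\epsilon_x).$$
Using $\lambda a\le L$, $|B\xi|\le|v|$ and $\max_x|(B\xi)_x|\le L$, we obtain
$$|v|^2\le CJL\,|v|\sqrt{M\mathcal E}+CJ^2L^2M\mathcal E.$$
Thus $|v|^2\le CJ^2L^2M\mathcal E$. Statement 3 gives $|v|^2\ge cLM/J^3$, and so $\mathcal E\ge c/(J^5L)$. ∎

### C.4 Proof of Theorem 2.4

By (C.2), it suffices to find a distribution with risk at least $c/L$. If $\delta>\kappa/(2m^2)$, take $\eta\equiv0$, for which the risk is at least $\delta$. From now on assume $\delta\le\kappa/(2m^2)$.

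**Case I: $\lambda$ is small.** Take $\eta\equiv1/2$ and the uniform marginal on $\mathcal G$. Condition on inputs with $L/2\le n_x\le2L$ for all $x$, an event whose probability tends to one. Let $\Pi$ now denote the projection onto $V$.

Fix $x$ and the labels at all other grid points. Let $u$ and $u'$ be solutions for $S_x=S$ and $S_x=S+j$, where $j>0$. Let $\Phi$ be the objective for $S_x=S$. Let $v$ be $j/(2L)$ times the $x$-th column of $\Pi$. The second derivative of $\Phi$ in unit directions of $V$ is at most $L/2+\lambda a\le2L$, so $\Phi(u+v)\le\Phi(u)+L|v|^2$. Optimality of $u$ and $u'$ gives
$$\Phi(u)-ju'_x\le\Phi(u')-ju_x'\le\Phi(u+v)-j(u_x+v_x)\le\Phi(u)-ju_x-\frac{j^2\Pi_{xx}}{4L}.$$
Hence $u'_x-u_x\ge j\Pi_{xx}/(4L)$.

It follows that the values of $S_x$ for which $|u_x|<\Pi_{xx}/(50\sqrt L)$ lie in an interval of length $0.16\sqrt L$. Each value has probability at most $\sqrt{2/L}$, so for large $n$ their total probability is at most $1/2$. The expected squared Hellinger error at $x$, after clipping, is therefore at least $c\Pi_{xx}^2/L$. Since $M^{-1}\sum_x\Pi_{xx}^2\ge(\dim V/M)^2\ge1/9$, the risk is at least $c/L$.

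**Case II: $\lambda$ is large.** We construct a distribution whose population solution is biased but unaffected by clipping.

Take the $\theta$ that Lemma B.3 gives for $V$. Consider the continuous path of class probabilities that runs through the constants from $1/2$ to $\kappa$, and then through $\eta_{\rho,\theta}$ for $0\le\rho\le1-1/m$. Every $\eta$ on this path lies in the Hölder ball. By Lemma B.2, it satisfies $\kappa m^{-2}\le\eta\le1/2$ and $\sum_x1/\eta_x\le CMm$.

For such an $\eta$, let $\nu$ be the probability vector proportional to $1/\eta_x$, and put $\epsilon_x(u)=\mathrm{kl}(\eta_x,\sigma(u_x))$. Let $\bar u$ minimize
$$\frac n2\sum_x\nu_x\epsilon_x(u)+\frac n2\max_x\epsilon_x(u)+\frac\lambda2q(u)$$
over $E$. The objective is strictly convex, jointly continuous in $(u,\eta)$, and coercive uniformly along the path. Therefore $\bar u$ and $T=\max_x\epsilon_x(\bar u)$ vary continuously.

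By the subdifferential formula for a maximum, there is a probability vector $\mu$ supported on $\{x:\epsilon_x(\bar u)=T\}$ such that the weights $w=n(\nu+\mu)/2$ satisfy
$$\sum_xw_x(\eta_x-\sigma(\bar u_x))v_x=\lambda\langle\bar u,Av\rangle\qquad\text{for all }v\in E.\tag{C.5}$$

Let $c_3<c_1$ be a small constant, independent of $\alpha$. At the start of the path, $\bar u=0$ and $T=0$. At its end, $T>c_3m^{-2}$: otherwise Lemma C.1 would give $\bar u\in\mathcal C(V)$, contradicting Lemma B.3. We may therefore fix an $\eta$ on the path with $T=c_3m^{-2}$. Set $P_X=w/n$ and $\bar p=\sigma(\bar u)$.

For small $c_3$, Lemma A.1(c) gives $|\bar u_x-\operatorname{logit}\eta_x|\le1/2$. Hence $\eta_x/2\le\bar p_x\le\min\{2\eta_x,3/4\}$, and in particular $\bar p_x\in[\delta,1-\delta]$. For $c_3\le\kappa/2$, Lemma A.1(b) gives $\epsilon_x(\bar u)\le9\,\mathrm{hel}^2(\eta_x,\bar p_x)$. Consequently,
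$$\int\mathrm{hel}^2(\eta,\bar p)\,dP_X\ge\frac{c_3}{18m^2}.\tag{C.6}$$

It remains to compare the sample solution $u$ with $\bar u$. Put
$$\Delta=u-\bar u,\qquad\epsilon_x'=\mathrm{kl}(\bar p_x,\sigma(u_x)),\qquad\zeta_x=S_x-n_x\bar p_x-w_x(\eta_x-\bar p_x).$$
Expanding $\Phi$ and using (C.5) gives
$$0\ge\Phi(u)-\Phi(\bar u)=\sum_xn_x\epsilon'_x-\langle\zeta,\Delta\rangle+\tfrac\lambda2q(\Delta).\tag{C.7}$$

Each $\zeta_x$ is a sum of $n$ independent bounded centered variables and has variance at most $3w_x\eta_x$. Moreover, $w_x\eta_x\ge cL/m\ge cm$. By the inequalities of Bernstein and Markov, the following hold with probability at least $3/4$ for large $n$:
$$n_x\ge\frac{w_x}2\ \text{ and }\ |\zeta_x|\le\frac{w_x\eta_x}{32}\ \text{ for all }x,\qquad\sum_x\frac{\zeta_x^2}{w_x\eta_x}\le30M.$$
Lemma A.1(c) gives $|\Delta_x|\le4\sqrt{\epsilon_x'/\eta_x}+8\epsilon_x'/\eta_x$. Writing $\Sigma=\sum_xw_x\epsilon'_x$, we obtain from (C.7) and Cauchy–Schwarz that
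$$\Sigma/2\le4\sqrt{30M\Sigma}+\Sigma/4.$$
Thus $\int\mathrm{hel}^2(\bar p,\sigma(u))\,dP_X\le\Sigma/n\le C\alpha m^{-2}$ with an absolute $C$.

Clipping $\sigma(u)$ cannot increase this distance, because $\bar p_x\in[\delta,1-\delta]$. For $\alpha$ small compared with $c_3$, the triangle inequality and (C.6) give risk at least $cm^{-2}\ge c/L$. ∎

### C.5 Proofs of Theorems 2.5 and 2.6

*Proof of Theorem 2.5.* Take $m=\max\{4,\lceil(2N)^{1/d}\rceil\}$, draw $\theta$ uniformly from $\Theta$, and use the class probability $\eta_\theta$. The law of the inputs does not depend on $\theta$, so the space containing $\hat f$ is independent of $\theta$. Apply Lemma B.1 conditionally on this space, on each grid $\mathcal G+z$ with $z\in[0,1/m]^d$. Integrating over $z$ gives
$$\mathbb E\int(\hat f-g_\theta)^2\,dx\ge c_0/m.$$
We have $\kappa m^{-2}\le\eta_\theta\le1/2$ and $|\hat f-g_\theta|\le F+C\log m$. By Lemma A.1(c), the risk averaged over $\theta$ is at least $cm^{-3}/(F+\log m)$. Some $\theta$ has risk at least this average. ∎

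*Proof of Theorem 2.6.* Write $\varrho=2|z|^2-1$ and $D=N^{1/(d-1)}$. Let $\tau=c_4/(D\Lambda^2)$, where $c_4\le1/2$ is small. On $\mathbb B$ we have $|g_*|\le C+2\log(1/|\varrho|)$. For $f\in\mathcal R(N,F)$, it follows that
$$\int_{\mathbb B\cap\{|\varrho|\le\tau\}}(f-g_*)^2\le C\tau\Big(F+\log\frac1\tau\Big)^2\le\frac{Cc_4\log^2(1/c_4)}D.$$
Choose $c_4$ so that this is at most $c_2/(2D)$. By Lemma B.4, the integral of $(f-g_*)^2$ over $\Omega=\mathbb B\cap\{|\varrho|>\tau\}$ is at least $c_2/(2D)$.

On $\Omega$ we have $|f-g_*|\le C\Lambda$, so Lemma A.1(c) gives
$$\mathrm{kl}(\eta_*,\sigma(f))\ge c\,\Lambda^{-1}\varrho^2(f-g_*)^2.$$
For the uniform marginal, this yields $\mathcal E_P(f)\ge c\tau^2/(\Lambda D)\ge c\Lambda^{-5}D^{-3}$.

For the second assertion, take the marginal with density proportional to $\varrho^{-2}\mathbf 1_\Omega$. Since $\int_\Omega\varrho^{-2}\le C/\tau$, we obtain $\mathcal E_P(f)\ge c\tau/(\Lambda D)\ge c\Lambda^{-3}D^{-2}$. ∎
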